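\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gE}{\gamma_{\mathrm E}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\risk}{\mathsf{Risk}}
\newcommand{\wrisk}{\textsf{WC-Risk}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proofnote}[1]{{\normalfont Proof: Appendix~\ref{#1}.}}

\begin{document}

\title{Random Centroids Are Optimal in High Dimension: Zador's Constant and the Price of Distributional Robustness}
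\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the number of centroids is large, the smallest possible $K$-means risk in $\R^d$ is governed by Zador's constant. Since 1963 this constant has been known to lie between a sphere bound and a random-coding bound, which differ by a factor $1+\Theta(1/d)$. We prove that the random-coding bound is the correct one: it is exact up to a factor $1-O(\ln^2 d/d^2)$. Thus no arrangement of centroids saves a fixed fraction of the centroids used by a random one. On the sphere we prove the analogous statement at every rate. We then determine the smallest worst-case risk over a Wasserstein-2 ball, in the limit of many centroids. At the critical scale of the radius it has a closed form as $d\to\infty$, and random centroids are again optimal. At every radius we find the price of robustness to within a bounded number of nats.
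\end{abstract}

\begin{IEEEkeywords}
$K$-means, vector quantization, Zador's constant, random coding, distributionally robust optimization.
\end{IEEEkeywords}

\section{Introduction}

Clustering and vector quantization are routinely applied to data with hundreds of coordinates, often under a distribution that differs from the one used in training. Guarantees for such methods compare their risk with the smallest risk attainable by $K$ centroids. This paper is about that benchmark. We ask what its value is, how much careful placement of the centroids can gain, and how the answers change when the centroids must withstand a distribution shift.

The cost of learning centroids from samples is by now well understood. Pollard \cite{pollard} proved consistency, dimension-free bounds were given in \cite{kkz,appert}, and the minimax rate was determined in \cite{rates}. Less is known about the optimal risk itself. Zador \cite{zador} showed that for large $K$ it is determined by the source density and one constant $Q_d$, whose value is known only for $d\le2$ \cite{fejes,gray}. He bounded $Q_d$ from below by treating every cluster as a ball, and from above by drawing the centroids at random. The two bounds share their leading term and differ at relative order $1/d$. Conway and Sloane \cite{cs} conjectured a stronger lower bound, which remains the standard benchmark for lattice quantizers \cite{agrell}. Recent estimates for lattices \cite{ordentlich} and for polytope approximation \cite{hoehner} also have relative precision $O(1/d)$. To our knowledge, it has remained open which of Zador's bounds, if either, is sharp at that order.

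Malik, Kargin, and Hassibi \cite{mkh} introduced a robust version of the problem. It minimizes the largest risk over all distributions within distance $r$ of a nominal one, in the metric
\[
\mathsf W_2(\Pr_1,\Pr_2)^2=\inf\bigl\{\E\|X-Y\|^2: X\sim\Pr_1,\ Y\sim\Pr_2\bigr\}.
\]
They derived a dual problem with soft assignments and a locally convergent algorithm for it. They also showed that the worst-case risk lies between the nominal risk $D$ and $(r+\sqrt D)^2$. This leaves open where in that range the optimum lies.

\subsection{Contributions and Organization}
Section~\ref{sec:setup} states the two problems. In Section~\ref{sec:random} we show that Zador's upper bound is sharp at order $1/d$ (Theorem~\ref{thm:zador}). We also show that no codebook on the sphere does appreciably better than a random one once $K$ and $d$ are both large, whatever their relative size (Theorem~\ref{thm:sphere}). In Section~\ref{sec:robust} we determine the optimal worst-case risk (Theorem~\ref{thm:robust}). Measured in nats, the cross term $2r\sqrt D$ is replaced by a quantity that grows logarithmically in $r$ and then saturates. All proofs are in the appendices.

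\paragraph*{Notation}
The unit ball of $\R^d$ has volume $\omega_d$, and $d\ge2$ throughout. We write $\Delta_n$ for the probability simplex, $t_+=\max(t,0)$, $\tail$ for the standard normal tail function, and $\gE=0.577\ldots$ for Euler's constant. The letter $C$ denotes absolute constants. For a nonempty locally finite set $\cC\subset\R^d$, let $\rho(x,\cC)=\min_{y\in\cC}\|x-y\|$. Such a set is \emph{periodic} if it is invariant under a full-rank lattice. Its \emph{density} is then its number of points per unit volume, and a \emph{uniform point} is a point drawn uniformly from a fundamental domain of that lattice.

\section{Problem Setup}\label{sec:setup}

\subsection{Standard K-Means and Zador's Constant}

\begin{definition}[Clustering Risk]
The risk of a finite set of centroids $\M\subset\R^d$ under $\Pr$ is $\risk(\M,\Pr)=\E_{\Pr}\,\rho(X,\M)^2$.
\end{definition}

\begin{assumption}\label{asm}
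The nominal distribution $\Pr_\circ$ has a density $f$ and a finite moment of some order greater than two.
\end{assumption}

Write $\|f\|_*=(\int f^{d/(d+2)})^{(d+2)/d}$, which is finite under this assumption.

\begin{theorem}[{Zador \cite{zador}, \cite[Theorem 6.2]{gl}}]\label{thm:classical}
There is a constant $Q_d$ such that, under Assumption~\ref{asm},
\[
\lim_{K\to\infty}K^{2/d}\inf_{|\M|\le K}\risk(\M,\Pr_\circ)=Q_d\|f\|_* .
\]
It satisfies
\begin{equation}\label{eq:classical}
\frac{d}{d+2}\le\omega_d^{2/d}Q_d\le\Gamma\Bigl(1+\frac2d\Bigr).
\end{equation}
\end{theorem}

The natural length scale $R_K$ is therefore given by
\[
R_K^2=\|f\|_*\,(K\omega_d)^{-2/d}.
\]
Multiplying $K$ by $e^L$ divides $R_K^2$ by $e^{2L/d}$. A risk of $R_K^2(1+2L/d)$ thus corresponds, for large $d$, to a rate penalty of $L$ nats. In these units \eqref{eq:classical} places the optimum between $-1$ and $-\gE$.

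\subsection{Distributionally Robust K-Means}

\begin{definition}[Worst-Case Risk]
For $r>0$, let $\wrisk_r(\M)=\sup\{\risk(\M,\Pr):\mathsf W_2(\Pr,\Pr_\circ)\le r\}$.
\end{definition}

\begin{problem}[Optimal Worst-Case Risk]
Determine $\inf_{|\M|\le K}\wrisk_r(\M)$.
\end{problem}

For $\theta\ge0$, define the soft-assignment loss
\begin{equation}\label{eq:soft}
e_\theta(x,\cC)=\min_{\pi}\Bigl\{\sum_y\pi_y\|x-y\|^2+\frac\theta d\Bigl\|x-\sum_y\pi_yy\Bigr\|^2\Bigr\},
\end{equation}
where $\pi$ ranges over finitely supported probability vectors on $\cC$. Then $e_0=\rho^2$. For $\theta>0$ and $\gamma=1+d/\theta$,
\begin{equation}\label{eq:saddle}
e_\theta(x,\cC)=\max_{z\in\R^d}\bigl\{\rho(z,\cC)^2-\gamma\|z-x\|^2\bigr\}.
\end{equation}
This identity is from \cite{mkh} and is rederived in Appendix~\ref{app:soft}.

\begin{theorem}[{Strong Dual \cite[Theorem 1]{gao}, \cite{mkh}}]\label{thm:dual}
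If $\Pr_\circ$ has a finite second moment and $r>0$, then
\[
\wrisk_r(\M)=r^2+\inf_{\theta>0}\Bigl\{\frac{dr^2}{\theta}+\E_{\Pr_\circ}e_\theta(X,\M)\Bigr\}.
\]
\end{theorem}

\section{Optimality of Random Centroids}\label{sec:random}

The sphere bound in \eqref{eq:classical} is a union bound. If a point has on average $\lambda$ centroids within a given distance, then it has none with probability at least $1-\lambda$. Random centroids give $e^{-\lambda}$. The next lemma shows that rare Gaussian half-spaces cannot improve on $e^{-\lambda}$, however they are oriented.

\begin{lemma}[One-Sided \v{S}id\'ak Inequality]\label{lem:sidak}
Let $G$ be a standard Gaussian vector. For countably many unit vectors $w_i$ and real numbers $t_i$,
\[
\Pr\bigl\{\langle G,w_i\rangle\le t_i\text{ for all }i\bigr\}\ge\exp\Bigl(-\sum_i\tail(t_i)\Bigr)-e^4\sum_ie^{-(t_i)_+^2}.
\]
\proofnote{app:sidak}
\end{lemma}

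We claim no novelty for the method behind this lemma. It follows \v{S}id\'ak's induction \cite{sidak} and is close to the nonsymmetric correlation inequalities of \cite{szarek,nt}. Exponentially tilted half-lines were used for Gaussian maxima in \cite{mulgund}. The lemma applies to quantization because a uniform point stays uniform after a small Gaussian displacement. Apart from one common term, the displacement changes all squared distances to the centroids linearly.

\begin{theorem}[Zador's Constant]\label{thm:zador}
For all $d\ge2$,
\[
\Gamma\Bigl(1+\frac2d\Bigr)-\frac{C\ln^2d}{d^2}\le\omega_d^{2/d}Q_d\le\Gamma\Bigl(1+\frac2d\Bigr).
\]
Consequently,
\[
2\pi e\,Q_d=d+\ln(\pi d)-2\gE+O\Bigl(\frac{\ln^2d}{d}\Bigr).
\]
\proofnote{app:zador}
\end{theorem}

The sphere bound therefore underestimates the required number of centroids by a factor tending to $e^{1-\gE}\approx1.53$. The best arrangement saves only $O(\ln^2d/d)$ nats over a random one. For the uniform distribution on a cube, the proof gives the lower bound for every $K$.

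The Conway--Sloane conjecture can be written as
\[
\omega_d^{2/d}Q_d\ge\tau_d^{2/d}\,\frac{d+3-2H_{d+2}}{d},
\]
where $H_n$ is the harmonic number and $\tau_d\sim de^{-3/2}$ is the simplex covering density of \cite{cfr}. The right side equals $1-2\gE/d+o(1/d)$. Theorem~\ref{thm:zador} confirms the conjecture to this order, but does not prove the exact inequality. For a related phenomenon, in which random configurations minimize Gaussian pair energies in high dimension, see \cite{cohn}.

Theorem~\ref{thm:zador} sends $K$ to infinity before $d$. On the unit sphere $S^d\subset\R^{d+1}$ we need no relation between the two.

\begin{theorem}[Spherical Sources at Every Rate]\label{thm:sphere}
For every $\eps>0$ there is an $n_0$ with the following property. If $d,K\ge n_0$, then any $K$ caps in $S^d$, each of normalized measure $\sigma$, leave uncovered a set of measure at least $(1-\sigma)^K-\eps$.
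\proofnote{app:sphere}
\end{theorem}

Independent uniform centers leave measure $(1-\sigma)^K$ uncovered on average. So the entire distribution of the angular quantization error is, up to $\eps$, no better than it is for a random codebook.

\section{The Optimal Worst-Case Risk}\label{sec:robust}

\subsection{Soft Assignments}
For periodic centroids, the distribution of the optimal soft assignment does not depend on where the centroids are.

\begin{lemma}[Universal Law of the Assignments]\label{lem:soft}
Let $\theta>0$ and write $\rho=\rho(x,\cC)$. Then $\rho^2\le e_\theta(x,\cC)\le(1+\theta/d)\rho^2$. A minimizer $\pi$ in \eqref{eq:soft} can be chosen with both of the following properties.
\begin{enumerate}
\item It is supported within distance $(1+2\theta/d)\rho$ of $x$.
\item If $\cC$ is periodic and $x$ is a uniform point, then $\pi$ has $1+k$ nonzero entries, where $k\sim\mathrm{Binomial}(d,\theta/(d+\theta))$. Given $k$, these entries are uniform on $\Delta_{k+1}$.
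\end{enumerate}
\proofnote{app:soft}
\end{lemma}

The underlying decomposition of space is Edelsbrunner's mixed complex \cite{edels}. A related volume identity appears in \cite{en}, and the scalar case is worked out in \cite{mkh}.

Call a periodic set \emph{normalized} if its density is $(\omega_dd^{d/2})^{-1}$. For such a set and a uniform point $X$, put
\[
\varphi(\theta,\cC)=\tfrac12\bigl(\E\,e_\theta(X,\cC)-d\bigr),\qquad
\varphi_d(\theta)=\inf_{\cC\text{ normalized}}\varphi(\theta,\cC).
\]
Both are nondecreasing in $\theta$. The usual proof of Zador's theorem reduces the robust problem to $\varphi_d$.

\begin{proposition}[High-Resolution Limit]\label{prop:limit}
Let Assumption~\ref{asm} hold, fix $\kappa>0$, and set $r=\sqrt\kappa\,R_K/d$. As $K\to\infty$,
\[
\inf_{|\M|\le K}\wrisk_r(\M)=r^2+R_K^2\Bigl(1+\frac{2L_d(\kappa)}{d}+o(1)\Bigr),
\qquad
L_d(\kappa)=\inf_{\theta>0}\Bigl\{\frac{\kappa}{2\theta}+\varphi_d(\theta)\Bigr\}.
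\]
\proofnote{app:limit}
\end{proposition}

\subsection{The Price of Robustness}

\begin{theorem}[Optimal Worst-Case Risk]\label{thm:robust}\mbox{}
\begin{enumerate}
\item Fix $\kappa>0$, and let $\theta_\kappa>0$ solve $\kappa=2(\theta-1+e^{-\theta})$. Then
\[
\lim_{d\to\infty}L_d(\kappa)=-\gE+\int_0^{\theta_\kappa}\frac{1-e^{-s}}{s}\,ds .
\]
Random periodic centroids attain this limit.
\item For all $d\ge2$ and all $\kappa>0$,
\[
\bigl|L_d(\kappa)-\ln\bigl(1+\min\{\kappa,d\}\bigr)\bigr|\le C .
\]
\end{enumerate}
\proofnote{app:robust}
\end{theorem}

In these units, the bound $(r+\sqrt D)^2$ of \cite{mkh} reads $-\gE+\sqrt\kappa$. It is correct to first order as $\kappa\to0$, when the adversary pushes each point away from a single centroid. Once $r$ exceeds $R_K/d$, the adversary must move away from many nearly equidistant centroids at once, and the penalty grows only like $\ln\kappa$. It saturates at $\ln d+O(1)$ when $r$ reaches $R_K/\sqrt d$. Apart from the unavoidable term $r^2$, robustness at any radius therefore costs at most a factor $O(d)$ in the number of centroids, and this order is attained.

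\section{Conclusion}
We showed that in high dimension the placement of centroids gains a vanishing number of nats over random coding. This determines the $1/d$ term of Zador's constant and gives a closed form for the optimal Wasserstein-robust risk at the critical radius. The exact Conway--Sloane inequality is not settled here, nor is the bounded term in Theorem~\ref{thm:robust} when $\kappa$ grows with $d$. Our results concern the population optimum and do not address how to compute it.

\appendices

\section{Proof of Lemma~\ref{lem:sidak}}\label{app:sidak}
Let $\phi$ be the standard normal density. For $t>0$, and for a closed convex set $A$ with the origin in its interior, define
\[
p(t)=\inf_{c\in\R}\int_{-\infty}^te^{cz}\phi(z)\,dz,\qquad
P(A)=\inf_b\E\bigl[e^{\langle b,G\rangle}\mathbf 1_A(G)\bigr].
\]
Note that $P(A)\le\Pr\{G\in A\}$, and that $P=1$ for the whole space.

\paragraph*{Step 1: Adding one half-space}
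Let $H=\{x:\langle x,w\rangle\le t\}$ with $\|w\|=1$ and $t>0$. We show that
\begin{equation}\label{eq:step}
P(A\cap H)\ge P(A)\,p(t).
\end{equation}
Fix $b$ and set $h(z)=\E[e^{\langle b,G\rangle}\mathbf 1_A(G)\mid\langle G,w\rangle=z]$. Marginals of log-concave functions are log-concave \cite{prekopa}, so $h$ is log-concave. It is positive near $0$.

As $c$ runs over $\R$, the mean of the density proportional to $e^{cz}\phi(z)$ on $(-\infty,t]$ runs over $(-\infty,t)$. Hence there are $\alpha>0$ and $c\in\R$ such that $F(z)=h(z)-\alpha e^{cz}$ satisfies
\begin{equation}\label{eq:moments}
\int_{-\infty}^tF\phi=\int_{-\infty}^tzF\phi=0 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\int_\R h(z)e^{-cz}\phi(z)\,dz\le\alpha .
\end{equation}

If $F=0$ almost everywhere on $(-\infty,t]$, then the log-concave function $he^{-cz}$ equals $\alpha$ on a half-line. It is then at most $\alpha$ everywhere, and \eqref{eq:claim} holds.

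Otherwise, consider the set $\{F>0\}$, which is an interval by log-concavity. By \eqref{eq:moments}, its intersection with $(-\infty,t)$ has endpoints $z_1<z_2$. If $z_1=-\infty$, then $(z_2-z)F\ge0$ on $(-\infty,t)$. If $z_1$ is finite and $z_2=t$, then $(z-z_1)F\ge0$ there. Both cases contradict \eqref{eq:moments}. So $-\infty<z_1<z_2<t$, and $F\le0$ outside $[z_1,z_2]$.

Let $l$ be the affine function that agrees with $e^{-cz}$ at $z_1$ and $z_2$. By convexity, $(e^{-cz}-l)F\le0$ everywhere. With \eqref{eq:moments} this gives $\int_{-\infty}^te^{-cz}F\phi\le0$. The integral over $(t,\infty)$ is also nonpositive, which proves \eqref{eq:claim}.

The left side of \eqref{eq:claim} equals $\E[e^{\langle b-cw,G\rangle}\mathbf 1_A(G)]$, so $\alpha\ge P(A)$. By \eqref{eq:moments},
\[
\E\bigl[e^{\langle b,G\rangle}\mathbf 1_{A\cap H}(G)\bigr]=\alpha\int_{-\infty}^te^{cz}\phi\ge P(A)\,p(t).
\]
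Taking the infimum over $b$ proves \eqref{eq:step}.

\paragraph*{Step 2: Estimating $p(t)$}
Let $t\ge2$. We use $e^x\ge1+x+x_+^2/2$ and $\int_0^2z^2\phi>1/3$. For every $c$,
\[
\int_{-\infty}^te^{cz}\phi\ge1-\tail(t)-c\phi(t)+\frac{c_+^2}{6}\ge1-\tail(t)-\frac32\phi(t)^2 .
\]
Thus $p(t)\ge1-x$, where $x=\tail(t)+e^{-t^2}/4\le\frac23e^{-t^2/2}$. Since $-\ln(1-x)\le x+x^2$ on $[0,1/2]$,
\[
p(t)\ge\exp\bigl(-\tail(t)-e^{-t^2}\bigr).
\]

\paragraph*{Step 3: Conclusion}
If some $t_i<2$, the right side in the lemma is nonpositive. Otherwise, induction on \eqref{eq:step} and a monotone limit bound the probability below by $\prod_ip(t_i)$. The lemma follows from Step 2 and the inequality $e^{-a-b}\ge e^{-a}-b$ for $a,b\ge0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:zador}}\label{app:zador}

\paragraph*{Step 1: First moments}
Let $\cC$ be normalized and let $X$ be a uniform point. For $y\in\cC$ write
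\[
\xi_y(x)=\tfrac12\bigl(\|x-y\|^2-d\bigr),\qquad\xi_{\min}(x)=\min_y\xi_y(x).
\]
We omit the argument when it is $X$. Thus $\varphi(0,\cC)=\E\,\xi_{\min}$.

For any function $g\ge0$, the expectation $\E\sum_yg(X-y)$ equals $\int g$ times the density of $\cC$. Therefore
\begin{equation}\label{eq:count}
\E\,\#\{y:\xi_y\le u\}=(1+2u/d)_+^{d/2}\le e^u .
\end{equation}
Likewise, for $0\le\eps\le1/2$,
\begin{equation}\label{eq:partition}
\E\sum_ye^{-(1-\eps)\xi_y}=\Gamma\Bigl(1+\frac d2\Bigr)\Bigl(\frac{2e}{d}\Bigr)^{d/2}\Bigl(\frac{e^{-\eps}}{1-\eps}\Bigr)^{d/2}\le2\sqrt d\,e^{\eps^2d/2},
\end{equation}
by Stirling's bound and $-\ln(1-\eps)\le\eps+\eps^2$. Integrating \eqref{eq:count} over $u\le0$ gives
\begin{equation}\label{eq:negative}
\E(-\xi_{\min})_+\le1 .
\end{equation}

\paragraph*{Step 2: A Gaussian displacement}
By adjusting $C$ we may assume $d\ge100$. Put $v=10\ln d$ and $s^2=v/d\le1/2$. Let $G$ be a standard Gaussian vector independent of $X$. Then $\xi_{\min}(X+sG)=Z+W$, where
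\[
Z=\min_y\Bigl\{\xi_y+\frac v2+s\langle X-y,G\rangle\Bigr\},\qquad W=\frac{s^2\|G\|^2-v}{2}.
\]
Given $G$, the point $X+sG$ is uniform modulo the period lattice. Since $\E W=0$, it follows that $\E\,\xi_{\min}=\E Z$.

Given $X$, the event $\{Z\ge u\}$ is an intersection of half-spaces for $G$. Their unit normals are $(y-X)/\|y-X\|$, and their thresholds are
\[
t_y=\frac{\xi_y+v/2-u}{s\|X-y\|}.
\]

\paragraph*{Step 3: The two sums in Lemma~\ref{lem:sidak}}
The first sum is the conditional expected number of violated constraints. Conditioning on $G$ instead and using \eqref{eq:count},
\[
\E\sum_y\tail(t_y)=\E\,\#\{y:\xi_y(X+sG)<u+W\}\le e^u\,\E e^W\le e^{u+\eta},\qquad\eta=\frac{v^2}{2d}.
\]
The last step uses $\E e^W=e^{-v/2}(1-s^2)^{-d/2}$.

For the second sum, note that $-t_+^2\le b^2/4-bt$ for all $t\in\R$ and $b\ge0$. Take $b=s\|X-y\|$, so that $b^2=v+2s^2\xi_y$. Then \eqref{eq:partition} gives
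\[
\E\sum_ye^{-(t_y)_+^2}\le e^{u-v/4}\,\E\sum_ye^{-(1-s^2/2)\xi_y}\le2\sqrt d\,e^{u-v/4+v^2/(8d)}\le\frac{Ce^u}{d^2}.
\]
Apply Lemma~\ref{lem:sidak} conditionally on $X$, and then Jensen's inequality. For every $u$ we obtain
\begin{equation}\label{eq:gumbel}
\Pr\{Z\ge u\}\ge\exp(-e^{u+\eta})-\frac{Ce^u}{d^2}.
\end{equation}

\paragraph*{Step 4: Integration}
Let $T$ be a unit exponential variable and put $Y=\ln T-\eta$. Then $\Pr\{Y\ge u\}=\exp(-e^{u+\eta})$ and $\E Y=-\gE-\eta$. Also $\E(Y-\ln d)_+\le\E T/d=1/d$. Integrating \eqref{eq:gumbel} over $u\le\ln d$ gives $\E\min(Z,\ln d)\ge\E\min(Y,\ln d)-C/d$. Hence
\begin{equation}\label{eq:main}
\varphi(0,\cC)\ge-\gE-\frac{C\ln^2d}{d}\qquad\text{for every normalized }\cC .
\end{equation}

Now let $\Pr_\circ$ be uniform on $[0,1]^d$ and let $|\M|\le K$. The periodic set $\M+\Z^d$ contains $\M$ and has density at most $K$. Rescaling it and applying \eqref{eq:main}, we get
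\[
(K\omega_d)^{2/d}\,\risk(\M,\Pr_\circ)\ge1-\frac{2\gE}{d}-\frac{C\ln^2d}{d^2}.
\]
Since $\Gamma(1+2/d)=1-2\gE/d+O(d^{-2})$, Theorem~\ref{thm:classical} yields both inequalities. The expansion follows from $2\pi e\,\omega_d^{-2/d}=d(\pi d)^{1/d}(1+O(d^{-2}))$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sphere}}\label{app:sphere}
It suffices to treat sequences with $d,K\to\infty$ and $K\sigma\to\lambda\in[0,\infty]$. The case $\lambda=0$ follows from the union bound, and the case $\lambda=\infty$ is trivial. Assume $0<\lambda<\infty$.

Let the caps be $\{x:\langle x,\mu_k\rangle\ge c\}$, and let $X$ be uniform on $S^d$. The variable $\sqrt d\langle X,\mu_k\rangle$ is asymptotically standard normal and $\sigma\to0$, so $c\sqrt d\to\infty$. Put
\[
h=\frac{1-c^2}{cd},\qquad\xi_k=\frac{c-\langle X,\mu_k\rangle}{h}.
\]
The density of $\xi_k$ at $u$ is proportional to
\[
\Bigl(\frac{1-(c-hu)^2}{1-c^2}\Bigr)_+^{d/2-1}=\Bigl(1+\frac{2u}{d}-\frac{(1-c^2)u^2}{c^2d^2}\Bigr)_+^{d/2-1}.
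\]
This tends to $e^u$ locally uniformly, and is at most $e^{u/2}$ for $u\le0$ and $d\ge4$. Since $K\,\Pr\{\xi_k\le0\}\to\lambda$, the density multiplied by $K$ tends to $\lambda e^u$ locally uniformly.

Fix $v,B>0$ and put $s=\sqrt{v(1-c^2)}/(cd)$, so that $s^2d\to0$. Given $X$, let $G$ be standard Gaussian in $X^\perp$. By rotational invariance, $(X+sG)/\|X+sG\|$ is uniform on $S^d$. The event $A_k$ that this point lies in the $k$th cap is
\[
\xi_k+\frac ch\Bigl(\sqrt{1+s^2\|G\|^2}-1\Bigr)\le\frac sh\sqrt{1-\langle X,\mu_k\rangle^2}\;\langle G,w_k\rangle ,
\]
where $w_k$ is the normalized projection of $\mu_k$ onto $X^\perp$. The second term on the left tends to $v/2$ in probability. The coefficient on the right tends to $\sqrt v$, uniformly on $\{|\xi_k|\le B\}$. Define
\[
t(u)=\frac{u+v/2}{\sqrt v},\qquad A_k'=\bigl\{|\xi_k|\le B,\ \langle G,w_k\rangle>t(\xi_k)\bigr\}.
\]
Then $\Pr(A_k'\setminus A_k\mid X)\to0$ uniformly on $\{|\xi_k|\le B\}$, an event of probability $O(1/K)$. Hence $\sum_k\Pr(A_k'\setminus A_k)\to0$. Moreover,
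\[
\sum_k\Pr(A_k')\to\lambda_B:=\lambda\int_{-B}^Be^u\,\tail(t(u))\,du .
\]
Since $\sum_k\Pr(A_k)\to\lambda$, it follows that $\sum_k\Pr(A_k\setminus A_k')\to\lambda-\lambda_B$.

Apply Lemma~\ref{lem:sidak} to the events $A_k'$ given $X$, and then Jensen's inequality. This gives
\[
\liminf\Pr\{\text{no }A_k\text{ occurs}\}\ge e^{-\lambda_B}-(\lambda-\lambda_B)-e^4\lambda\int_\R e^{u-t(u)_+^2}\,du .
\]
For a standard normal $g$ we have $\int_\R e^u\,\tail(t(u))\,du=\E e^{\sqrt vg-v/2}=1$, so $\lambda_B\to\lambda$ as $B\to\infty$. The last integral in the display is at most $e^{-v/2}+\sqrt{\pi v}\,e^{-v/4}$. Letting $B\to\infty$ and then $v\to\infty$ gives the lower bound $e^{-\lambda}=\lim(1-\sigma)^K$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:soft}}\label{app:soft}
The two bounds on $e_\theta$ follow from \eqref{eq:soft}, the upper one by putting all mass on a nearest point.

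Let $\gamma=1+d/\theta$ and $t=1/\gamma=\theta/(d+\theta)$. Let $S(z)$ be the set of points of $\cC$ nearest to $z$. The objective in \eqref{eq:saddle} is a locally finite minimum of quadratics with the same negative definite Hessian. It therefore has a unique maximizer $z$, characterized by the first-order condition
\begin{equation}\label{eq:foc}
x=(1-t)z+t\bar y\qquad\text{for some }\bar y\in\conv S(z).
\end{equation}
For any $\pi$, the expression in braces in \eqref{eq:soft} equals
\[
\max_{z'}\Bigl\{\sum_y\pi_y\|z'-y\|^2-\gamma\|z'-x\|^2\Bigr\}.
\]
This is at least the right side of \eqref{eq:saddle}. Equality holds when $\pi$ is supported on $S(z)$ and has mean $\bar y$, since the maximum is then attained at $z'=z$. This proves \eqref{eq:saddle} and shows that every such $\pi$ is a minimizer.

For such a $\pi$ we have $\rho^2+\frac\theta d\|x-\bar y\|^2\le e_\theta\le(1+\frac\theta d)\rho^2$. Thus $\|x-\bar y\|\le\rho$, and $\|z-x\|=\frac\theta d\|x-\bar y\|\le\theta\rho/d$. Every $y\in S(z)$ satisfies $\|x-y\|\le\rho+2\|z-x\|$. This proves the first property.

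Now let $\cC$ be periodic. Suppose that $V_S=\{z:S(z)=S\}$ is nonempty, and let $k=\dim\conv S$. Then $V_S$ is a bounded, relatively open subset of a $(d-k)$-dimensional flat orthogonal to $\conv S$. By \eqref{eq:foc}, the cells $(1-t)V_S+t\conv S$ partition $\R^d$. There are finitely many of them modulo the period lattice. Each is an orthogonal product whose volume is $t^k(1-t)^{d-k}$ times a number independent of $t$.

A uniform point therefore lies in a cell of type $k$ with probability $c_kt^k(1-t)^{d-k}$, where $c_k$ does not depend on $t$. These probabilities sum to one for all $t\in(0,1)$. The polynomials $t^k(1-t)^{d-k}$ are linearly independent, so $c_k=\binom dk$.

Given the cell, $\bar y$ is uniform on $\conv S$. Triangulate $\conv S$ with vertices in $S$, and let $\pi$ be the barycentric coordinates of $\bar y$. They are uniform on $\Delta_{k+1}$, which proves the second property. In particular,
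\begin{equation}\label{eq:collision}
\E\sum_y\pi_y^2=\E\,\frac{2}{k+2}.
\end{equation}
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
Fix $d$ and $\theta>0$. Put $q=\omega_d^{-2/d}(1+2\varphi_d(\theta)/d)$. By scaling, the infimum of the mean of $e_\theta$ over periodic sets of density $\nu$ is $q\nu^{-2/d}$. Let $F_K^\theta(g)=\inf_{|\M|\le K}\int e_\theta(x,\M)g(x)\,dx$. We first show that
\begin{equation}\label{eq:highres}
K^{2/d}F_K^\theta(f)\to q\|f\|_* .
\end{equation}
We use Lemma~\ref{lem:soft} and the fact that adding centroids cannot increase $e_\theta$.

\paragraph*{Step 1: Step functions}
Let $g=\sum_jg_j\mathbf 1_{B_j}$, where $g_j>0$ and the $B_j$ are finitely many disjoint half-open cubes of volume $b$.

For the lower bound, take $|\M|\le K$ and $\eps>0$. Add at most $\eps K$ grid points to $\M$, so that each point of $B_j$ is within $O(K^{-1/d})$ of $\M\cap B_j$. Let $K_j=|\M\cap B_j|$, and let $\cC_j$ be the periodic extension of $\M\cap B_j$. Outside a boundary layer of $B_j$ of width $O(K^{-1/d})$, the first property in Lemma~\ref{lem:soft} gives
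\[
e_\theta(x,\M)=e_\theta(x,\M\cap B_j)\ge e_\theta(x,\cC_j).
\]
Inside the layer, $e_\theta(x,\cC_j)=O(K^{-2/d})$. By H\"older's inequality,
\[
\int e_\theta(x,\M)g(x)\,dx\ge q\sum_jg_jb^{1+2/d}K_j^{-2/d}-o(K^{-2/d})\ge\frac{q\|g\|_*}{((1+\eps)K)^{2/d}}-o(K^{-2/d}),
\]
uniformly in $\M$.

For the upper bound, choose $K_j$ proportional to $g_j^{d/(d+2)}$ with sum $(1-\eps)K$. Rescale a fixed, nearly optimal periodic set to density $K_j/b$. By Lemma~\ref{lem:soft}, only its points within $O(K^{-1/d})$ of $B_j$ are needed to attain its loss on $B_j$. There are $(1+o(1))K_j$ of them. Take the union of these points over $j$. This allocation gives equality in H\"older's inequality, so \eqref{eq:highres} holds for $g$.

\paragraph*{Step 2: General densities}
Step functions $g$ can be chosen with $\|\,|f-g|\,\|_*$ arbitrarily small, and then $\|g\|_*$ is close to $\|f\|_*$. Taking a union of two sets of centroids gives
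\[
F^\theta_{K+K'}(f)\le F^\theta_K(g)+(1+\theta/d)\,F^0_{K'}(|f-g|),
\]
and the same inequality holds with $f$ and $g$ exchanged. Set $K'=\lceil\eps K\rceil$ and apply Theorem~\ref{thm:classical} to the last term. Letting $K\to\infty$, then $g\to f$, and then $\eps\to0$ proves \eqref{eq:highres}.

\paragraph*{Step 3: The dual variable}
Suppose that nondecreasing functions $\psi_n$ on $(0,\infty)$ are uniformly bounded below and converge pointwise to a finite function $\psi$. Then
\begin{equation}\label{eq:inf}
\inf_\theta\Bigl\{\frac{\kappa}{2\theta}+\psi_n(\theta)\Bigr\}\to\inf_\theta\Bigl\{\frac{\kappa}{2\theta}+\psi(\theta)\Bigr\}.
\end{equation}
The bound on the upper limit is immediate. For the lower limit, near-minimizers $\theta_n$ stay away from zero, so along a subsequence they tend to some $\theta_\infty\in(0,\infty]$. By monotonicity, the lower limit is at least $\kappa/(2\theta_\infty)+\psi(\theta')$ for each $\theta'<\theta_\infty$. Now let $\theta'\uparrow\theta_\infty$.

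Apply \eqref{eq:inf} to $\psi_K(\theta)=\frac d2(R_K^{-2}F_K^\theta(f)-1)$, which tends to $\varphi_d(\theta)$ by \eqref{eq:highres}. Together with Theorem~\ref{thm:dual}, this proves the proposition. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}
We keep the notation of Appendix~\ref{app:zador} and define
\[
\varphi_\infty(\theta)=-\gE+\int_0^\theta\frac{s-1+e^{-s}}{s^2}\,ds .
\]
We first show that two centroids near a uniform point are rarely seen from it at a markedly obtuse angle. This is an analogue of Talagrand's positivity principle for spin glasses \cite{talagrand}.

\begin{lemma}[Obtuse Pairs Are Rare]\label{lem:obtuse}
Let $\cC$ be normalized, $0<\delta\le1$, and $L\in\R$. The probability that there are $y,y'\in\cC$ with $\xi_y,\xi_{y'}\le L$ and $\|y-y'\|^2\ge2(1+\delta)d$ is at most $2\sqrt d\,e^{L-\delta^2d/32}$.
\end{lemma}
\begin{proof}
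Put $\eps=\delta/4$ and define $s$ by $1+2s^2=(1-\eps)^{-1}$. We may evaluate the probability at $X+sG$. For a pair at the stated distance, the vector $b=X-(y+y')/2$ satisfies
\[
\|b\|^2=\xi_y+\xi_{y'}+d-\tfrac14\|y-y'\|^2\le\xi_y+\xi_{y'}+\tfrac12(1-\delta)d .
\]
A Gaussian integral gives
\[
\E\bigl[e^{-\xi_y(X+sG)-\xi_{y'}(X+sG)}\bigm|X\bigr]=(1-\eps)^{d/2}e^{\eps\|b\|^2-\xi_y-\xi_{y'}}\le e^{-\eps\delta d/2}\,e^{-(1-\eps)(\xi_y+\xi_{y'})}.
\]
By Markov's inequality and a union bound, the conditional probability given $X$ is at most $e^{2L-\eps\delta d/2}\Sigma^2$, where $\Sigma=\sum_ye^{-(1-\eps)\xi_y}$. A probability is at most its own square root, so it is also at most $e^{L-\eps\delta d/4}\Sigma$. Take expectations and use \eqref{eq:partition}.
\end{proof}

\paragraph*{Step 1: Random centroids}
Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $U_1,U_2,\dots$ be independent uniform unit vectors, independent of this process. We show that, for every $n$,
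\begin{equation}\label{eq:random}
\varphi_d(\theta)\le\E\min_{\pi\in\Delta_n}\Bigl\{\frac d2\sum_j\pi_j\bigl(T_j^{2/d}-1\bigr)+\frac\theta2\Bigl\|\sum_j\pi_jT_j^{1/d}U_j\Bigr\|^2\Bigr\}.
\end{equation}
Draw $K$ independent uniform points in $[0,1)^d$ and extend them periodically. Within distance $1/2$ of a fixed $x$, they can be coupled to agree with $K$ independent uniform points in the ball of unit volume centered at $x$. The event that fewer than $n$ points are this close has probability exponentially small in $K$, and $e_\theta\le d+\theta$ on it.

In the ball, the displacements from $x$ of the $n$ nearest points have the law of
\[
\bigl(\omega_d^{-1/d}(T_j/T_{K+1})^{1/d}U_j\bigr)_{j\le n}.
\]
The ratios $T_j/T_{K+1}$ are independent of $T_{K+1}$, and $\E T_{K+1}^{2/d}\sim K^{2/d}$. Since \eqref{eq:soft} is homogeneous of degree two, letting $K\to\infty$ proves \eqref{eq:random}.

\paragraph*{Step 2: The upper limit of $\varphi_d$}
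In \eqref{eq:random}, let $\pi$ depend only on the $T_j$. Averaging over the $U_j$ turns the squared norm into $\sum_j\pi_j^2T_j^{2/d}$. We have $\ln T\le\frac d2(T^{2/d}-1)\le T-1$, so dominated convergence applies as $d\to\infty$ and then $n\to\infty$. It gives $\limsup_d\varphi_d(\theta)\le\E g(\theta)$, where
\[
g(s)=\min_\pi\Bigl\{\sum_j\pi_j\ln T_j+\frac s2\sum_j\pi_j^2\Bigr\}.
\]
For $s>0$ the minimizer is $\pi_j=(\ell-\ln T_j)_+/s$, where $\ell=\ell(s)$ makes the weights sum to one.

The number $n(s)$ of positive weights starts at one and jumps at the partial sums of the variables $j\ln(T_{j+1}/T_j)$. These variables are independent unit exponentials \cite{renyi}, so $n(s)-1$ is Poisson with mean $s$. Since $\ell'(s)=1/n(s)$,
\[
\E\sum_j(\ell(s)-\ln T_j)_+^2=\int_0^s\E\frac{2a}{n(a)}\,da=\int_0^s2(1-e^{-a})\,da=2(s-1+e^{-s}).
\]
Finally, $g'(s)=\frac12\sum_j\pi_j^2$ and $\E g(0)=\E\ln T_1=-\gE$. Hence $\E g(\theta)=\varphi_\infty(\theta)$.

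\paragraph*{Step 3: The lower limit of $\varphi_d$}
Fix $\theta$, and choose normalized sets $\cC_d$ with $\varphi(\theta,\cC_d)\le\varphi_d(\theta)+1/d$. By Step 2, $\E\,\xi_{\min}$ is bounded above. Together with \eqref{eq:negative}, this shows that $\E|\xi_{\min}|\le B$ for some $B$ independent of $d$.

For $0<s\le\theta$, let $\pi$ be the minimizer from Lemma~\ref{lem:soft} for $e_s(X,\cC_d)$, and put $m_s=X-\sum_y\pi_yy$. The function $s\mapsto e_s$ is concave and continuous at zero, with supergradient $\|m_s\|^2/d$. Therefore
\begin{equation}\label{eq:envelope}
\varphi(\theta,\cC_d)=\varphi(0,\cC_d)+\int_0^\theta\frac{\E\|m_s\|^2}{2d}\,ds .
\end{equation}

Fix $A>0$ and $\delta\in(0,1]$, and put $L=A+2\theta+1$. If $|\xi_{\min}|\le A$ and $d$ is large, Lemma~\ref{lem:soft} shows that $\xi_y\le L$ on the support of $\pi$. If in addition the event in Lemma~\ref{lem:obtuse} does not occur, then
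\[
\|m_s\|^2=\sum_y\pi_y\|X-y\|^2-\frac12\sum_{y\ne y'}\pi_y\pi_{y'}\|y-y'\|^2\ge d\sum_y\pi_y^2-\delta d-2A .
\]
The excluded events have total probability at most $B/A+o(1)$. The binomial variable in \eqref{eq:collision} converges in law to a Poisson variable $N_s$ of mean $s$. Letting $d\to\infty$, and then $A\to\infty$ and $\delta\to0$, we get
\[
\liminf_{d\to\infty}\frac{\E\|m_s\|^2}{2d}\ge\E\frac{1}{N_s+2}=\frac{s-1+e^{-s}}{s^2}.
\]
By \eqref{eq:main}, \eqref{eq:envelope}, and Fatou's lemma, $\liminf_d\varphi_d(\theta)\ge\varphi_\infty(\theta)$.

\paragraph*{Step 4: The first assertion}
We have shown that $\varphi_d\to\varphi_\infty$ pointwise, and $\varphi_d\ge-1$ by \eqref{eq:negative}. By \eqref{eq:inf}, $L_d(\kappa)$ tends to the infimum of $\kappa/(2\theta)+\varphi_\infty(\theta)$. This function has derivative $(\theta-1+e^{-\theta}-\kappa/2)/\theta^2$, so its minimizer is $\theta_\kappa$. Integration by parts gives the stated value. The upper bound used only the random centroids of Step 1.

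\paragraph*{Step 5: Lower bound at every radius}
Let $\cC$ be normalized, let $\pi$ be as in Lemma~\ref{lem:soft}, and put $a=d\theta/(d+\theta)$. By \eqref{eq:collision} and the binomial estimate $\E(k+1)^{-1}\le1/a$, we have $\E\sum_y\pi_y^2\le2/a$. By \eqref{eq:count}, $\E\sum_y(\ln a-\xi_y)_+^2\le2a$. Sum the inequality
\[
\pi_y(\ln a-\xi_y)\le\frac a2\pi_y^2+\frac1{2a}(\ln a-\xi_y)_+^2
\]
over $y$ and take expectations. This gives
\[
\varphi(\theta,\cC)\ge\E\sum_y\pi_y\xi_y\ge\ln a-2\ge\ln\frac{\min\{\theta,d\}}{2}-2 .
\]
Adding $\kappa/(2\theta)$ and minimizing over $\theta$ yields $L_d(\kappa)\ge\ln\min\{\kappa,d\}-3$. Also $L_d(\kappa)\ge-1$. Thus $L_d(\kappa)\ge\ln(1+\min\{\kappa,d\})-4$.

\paragraph*{Step 6: Upper bound at every radius}
For $1\le n\le2d+1$ we have $n^{2/d}\le5$ and $\frac d2(n^{2/d}-1)\le\ln n+C$.

If $\kappa\le d$, take $\theta=n=\lceil\kappa\rceil$ and uniform weights in \eqref{eq:random}. Jensen's inequality gives $\E T_j^{2/d}\le n^{2/d}$ for $j\le n$. Hence
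\[
L_d(\kappa)\le\frac12+\frac d2\bigl(n^{2/d}-1\bigr)+\frac{n^{2/d}}{2}\le\ln(1+\kappa)+C .
\]

If $\kappa>d$, let $J$ be the first index with $0\in\conv\{U_1,\dots,U_J\}$. Wendel's formula \cite{wendel} states that
\[
\Pr\{J>n\}=2^{1-n}\sum_{i=0}^{d-1}\binom{n-1}{i}.
\]
So $J-1$ is distributed as the waiting time for $d$ heads with a fair coin, and $\E T_J=\E J=2d+1$. Let $n\to\infty$ in \eqref{eq:random} by monotone convergence. Choose weights on the first $J$ indices that make the squared norm vanish. By Jensen's inequality, for every $\theta$,
\[
\varphi_d(\theta)\le\frac d2\bigl((2d+1)^{2/d}-1\bigr)\le\ln(1+d)+C .
\]
Letting $\theta\to\infty$ in the definition of $L_d(\kappa)$ completes the proof. \hfill$\blacksquare$

\end{document}
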